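# The Semismooth Conjugate Gradient Method without Restarts — Convergence and Rates

Claude

*Autonomous unpublished manuscript*

The semismooth conjugate gradient method of Bethke, Griewank and Walther is known to have a Clarke stationary limit, provided that its iterates converge. We remove this proviso for strongly convex objectives and derive rates for the unchanged method with exact line searches. If the objective is $\mu$-strongly convex and its subgradients at the minimizer have norm at most $L$, the error after $k$ iterations is at most $(2+o(1))L^2/(\mu\log k)$. An example in $\mathbb R^4$ with a suitable initial direction attains this bound. For the sum of a strongly convex $\mathcal C^3$ function and a convex polyhedral function, the error is bounded by a negative power of $k$. It is $O(\log^b k/\sqrt k)$, with $b$ depending on the dimension, if such a sum has a sharp minimizer, and also for anisotropic total variation denoising with almost every data vector. Without convexity, we obtain a stationary cluster point for bounded iterates under a sharp condition that is weaker than convergence.

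**Keywords:** Semismoothness, Conjugate gradient method, Shortest residual update, Convergence rate, Polyhedral regularization

## 1 Introduction and motivation

Descent methods for a nonsmooth function $f\colon\mathbb R^n\to\mathbb R$ usually cope with kinks by storing a bundle of generalized gradients or by restarting. Wolfe's conjugate subgradient method [20] relies on restarts, as do later variants [12] and deterministic methods for Goldstein stationarity [11]. Bethke, Griewank and Walther [2] proposed to do without them. Their method keeps one direction, searches along it exactly, and replaces it by its shortest convex combination with a negative generalized gradient.

The main result of [2, Theorem 1] is conditional: if the iterates converge, then their limit is Clarke stationary. Otherwise, [2, Theorem 2] only places the origin in the convex hull of the Clarke differentials at all cluster points. The authors point out that the iterates might spiral towards an orbit. They also compute the rate $1/\sqrt k$ for the Euclidean norm and expect it to be typical for sharp minimizers.

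For smooth objectives the method is a rescaling of that of Fletcher and Reeves [8]. The global convergence results of Zoutendijk [21], Powell [16] and Al-Baali [1], and the worst case bounds in [5], use a Lipschitz continuous gradient to guarantee descent in every step. This is not available at kinks, where long series of null-steps occur. Drori and Taylor [6] obtain an optimal rate for nonsmooth convex problems with exact line searches, but their method also pulls the iterates towards the starting point. We know of no published convergence rate for the method of [2] on a class of nonsmooth objectives.

We leave the method unchanged and prove the following.

- For locally Lipschitz $f$ with a bounded level set, a stationary cluster point exists under a condition that is weaker than convergence. It also exists if the decrease per step satisfies an integral condition (Theorem 1).
- For strongly convex $f$, every run converges, with error at most $(2+o(1))L^2/(\mu\log k)$ (Theorem 2).
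- For the sum of a strongly convex $\mathcal C^3$ function and a convex polyhedral function, the rate is polynomial. It is $1/\sqrt k$ up to a power of $\log k$ if the minimizer is sharp. The same holds for the denoising model [17] tested in [2], for almost every noisy image (Theorem 3).
- With suitable initial directions in $\mathbb R^4$, the conditions of Theorem 1 and the constant of Theorem 2 are sharp (Theorem 4). The slow example has a sharp minimizer.

Thus the rate expected in [2] holds up to logarithms for the structured objectives just described, but sharpness and strong convexity alone do not imply it.

Sections 2 and 3 collect the tools and recall the method. Section 4 contains the general convergence results, Section 5 treats objectives with a polyhedral term, and Section 6 constructs the examples. Open questions follow in Section 7.

We write $P_V$ for the orthogonal projection onto a subspace $V$ and $\operatorname{ri}$ for the relative interior. The letters $c,C$ denote positive constants that may change from line to line.

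## 2 Required notions of nonsmooth and convex analysis

**Generalized differentials** All objectives are locally Lipschitz continuous. The Clarke differential $\partial f$ has compact convex values and is locally bounded and upper semicontinuous [4, Section 2.1]. Following Goldstein [9], put
$$\partial_\rho f(x):=\operatorname{conv}\bigcup_{\|y-x\|\le\rho}\partial f(y).$$

Finite convex functions are semismooth [15]. We use the following rule for maxima [10, Section VI.4.4]. Let $f$ be the maximum of a family of differentiable convex functions over a compact parameter set, with values and gradients jointly continuous in the parameter and the point. Then $\partial f(x)$ is the convex hull of the gradients of the members active at $x$.

**Uniform convexity** A *gauge* is a function $\psi(t)=t^2w(t)$, where $w$ is continuous, bounded and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. A convex function is *$\psi$-convex* if
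$$f(y)\ge f(x)+\langle g,y-x\rangle+\psi(\|y-x\|)\qquad\text{for all }x,y\text{ and }g\in\partial f(x).\tag{1}$$
It then has bounded level sets and a unique minimizer $x_*$, which is called *sharp* if $f(x)-f(x_*)\ge c\|x-x_*\|$ for all $x$. The case $\psi(t)=\mu t^2/2$ is $\mu$-strong convexity. It implies, for $g\in\partial f(x)$,
$$\mu^2\|x-x_*\|^2\le 2\mu\,(f(x)-f(x_*))\le\|g\|^2.\tag{2}$$

**Lemma 1.** *For a gauge $\psi$, the function $\Psi(x):=\int_0^{\|x\|}8t\,w(4t)\,dt$ is continuously differentiable and $\psi$-convex, and $\Psi(x)\le\psi(4\|x\|)/4$.*

*Proof.* The upper bound follows from the monotonicity of $w$. Parametrize a line by arc length $\tau$, measured from its point nearest to the origin. The derivative of $\Psi$ along it is $8\tau\,w(4\|x(\tau)\|)$. This is nondecreasing and grows at rate at least $8w(t)$ outside the interval $|\tau|<t/4$, which has length $t/2$. The first order Taylor remainder over a segment of length $t$ is therefore at least $8w(t)\int_{t/2}^t(t-\tau)\,d\tau=\psi(t)$. □

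## 3 The method in brief

Let $x_0$ have a bounded level set and let $d_0\ne0$ be arbitrary. A *run* is a sequence that satisfies, for $k\ge1$,
$$\begin{gathered}x_k=x_{k-1}+\eta_kd_{k-1},\qquad f(x_k)\le f(x_{k-1}),\\ g_k\in\partial f(x_k),\qquad\langle g_k,d_{k-1}\rangle=0,\qquad d_k=\frac{-\|d_{k-1}\|^2g_k+\|g_k\|^2d_{k-1}}{\|g_k\|^2+\|d_{k-1}\|^2}.\end{gathered}\tag{3}$$
For semismooth $f$, Algorithm 1 of [2] generates a run, see [2, Corollary 1 and (15), (16)]. We use no other property of its line search or gradient selection. A run stops only if $g_k=0$, so we consider infinite runs only. Every tail of a run is again a run.

**Accumulated gradients** Put
$$S_k:=-d_k/\|d_k\|^2,\qquad T_k:=\|S_k\|^2=\|d_k\|^{-2},\qquad\lambda_k:=\|g_k\|^{-2}.$$
As in [2, (20), (21)], the relations (3) give
$$\begin{gathered}S_k=S_{k-1}+\lambda_kg_k,\qquad T_k=T_{k-1}+\lambda_k,\qquad x_k=x_{k-1}-\frac{\eta_k}{T_{k-1}}S_{k-1},\\ \langle g_k,S_{k-1}\rangle=0,\qquad\langle g_k,S_k\rangle=1.\end{gathered}\tag{4}$$
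Since the $g_k$ are bounded, $T_k\ge ck$. For any map $\Phi\colon\mathbb R^n\to\mathbb R^n$ and $j<m$, summation by parts yields an analogue of the virial identity of mechanics:
$$-\sum_{k=j+1}^m\langle S_{k-1},\Phi(x_k)-\Phi(x_{k-1})\rangle=\sum_{k=j+1}^m\lambda_k\langle g_k,\Phi(x_k)\rangle-\langle S_m,\Phi(x_m)\rangle+\langle S_j,\Phi(x_j)\rangle.\tag{5}$$
For convex $f$ with minimizer $x_*$ we write $\Delta_k:=f(x_k)-f(x_*)$.

**Lemma 2.** *Let $f$ be $\mu$-strongly convex. For $k\ge2$,*
$$0\le\eta_k\le\frac1\mu,\qquad\frac{\mu\eta_k^2}{2T_{k-1}}\le\Delta_{k-1}-\Delta_k\le\frac{\eta_k}{T_{k-1}},\tag{6}$$
*and for $j<m$,*
$$\sum_{k=j+1}^m\eta_k\ge\Delta_m(T_m-T_j)-\sqrt{T_m}\,\big(\|x_j-x_*\|+\|x_m-x_*\|\big).\tag{7}$$

*Proof.* Applying (1) at $x_k$ and at $x_{k-1}$ and using (4), we get
$$\frac{\mu\eta_k^2}{2T_{k-1}}\le\Delta_{k-1}-\Delta_k\le\frac{\eta_k}{T_{k-1}}-\frac{\mu\eta_k^2}{2T_{k-1}},$$
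which implies (6). For (7), take $\Phi(x)=x-x_*$ in (5). The left side is $\sum\eta_k$, and $\langle g_k,x_k-x_*\rangle\ge\Delta_k\ge\Delta_m$. □

## 4 General convergence properties

**Stationary cluster points** Let $N_\rho(m)$ be the least number of blocks of consecutive iterates, each of diameter at most $\rho$, into which $x_{m+1},\dots,x_{2m}$ can be divided. For a convergent run, $N_\rho(m)=1$ for all large $m$. Hence part (a) below contains the limit statement of [2, Theorem 1]. Its proof applies the averaging argument of [20, 2] to many blocks at once.

**Theorem 1** (Stationarity without convergence)**.** *A run for a locally Lipschitz function has a Clarke stationary cluster point if one of the following holds.*

*(a) For every $\rho>0$ one has $\liminf_{m\to\infty}N_\rho(m)/\sqrt m=0$.*

*(b) For all large $k$ one has $f(x_{k-1})-f(x_k)\ge\psi(\|x_k-x_{k-1}\|)$, where $\psi$ is a gauge with*
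$$\int_0^1\frac{\psi(t)}{t^3}\,dt=\infty.\tag{8}$$

*Proof.* Suppose that no cluster point is stationary. By compactness and upper semicontinuity there are $\rho,c_0>0$ with $\operatorname{dist}(0,\partial_\rho f(x_k))\ge c_0$ for all large $k$. In particular, $\lambda_k$ is bounded above and away from zero.

Let $m$ be large and let $x_{i+1},\dots,x_l$ be one of the blocks. By (4), $(S_l-S_i)/(T_l-T_i)\in\partial_\rho f(x_l)$, so $c_0(T_l-T_i)\le2\sqrt{T_{2m}}$. Summing over the blocks gives $N_\rho(m)\ge c\sqrt m$. Thus (a) fails.

Put $t_k:=\|x_k-x_{k-1}\|$. If a new block is opened whenever the path length within the current one would exceed $\rho$, one obtains $N_\rho(m)\le1+\rho^{-1}\sum_{k=m+1}^{2m}t_k$. Hence this sum is at least $2c_1\sqrt m$ for some $c_1>0$ and all large $m$. The steps with $t_k\ge c_1/\sqrt m$ contribute at least $c_1\sqrt m$ to it. Under (b) it follows that
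$$f(x_m)-f(x_{2m})\ge c_1^2\,w(c_1/\sqrt m).$$
Summing over $m=2^i$ shows $\sum_iw(c_12^{-i/2})<\infty$, which contradicts (8). □

**Corollary 1.** *If $f$ is $\psi$-convex and (8) holds, then every run converges to the minimizer. This applies in particular to all strongly convex functions.*

*Proof.* Since $\langle g_k,x_k-x_{k-1}\rangle=0$, inequality (1) gives condition (b). So $x_*$ is a cluster point, and by monotonicity $\Delta_k\to0$. Uniqueness of the minimizer gives $x_k\to x_*$. □

**The strongly convex case** Combining (6) and (7) makes this quantitative.

**Theorem 2** (Logarithmic rate)**.** *There is an absolute constant $\ell_0$ with the following property. Let $f$ be $\mu$-strongly convex, let $\|g_k\|\le L$ for $1\le k\le K$, and let $\ell:=\log(T_K/T_1)\ge\ell_0$. Then*
$$\Delta_K\le\frac{2L^2}{\mu\,(\ell-7\log\ell)}.$$
*Consequently, with $L_*:=\max\{\|g\|:g\in\partial f(x_*)\}$, every run satisfies*
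$$\limsup_{k\to\infty}\Delta_k\log k\le\frac{2L_*^2}{\mu}.\tag{9}$$

*Proof.* Runs are preserved by scaling and translation, so we may take $\mu=L=1$ and $x_*=0$. We may also assume $\Delta_K\ge1/\ell$. For $1\le k\le K$, (2) then gives $\|x_k\|\le1$, $\Delta_k\le1/2$ and $1\le\lambda_k\le\ell/2$.

Start at the first index $j_0\ge1$ with $T_{j_0}\ge\ell^6$, so that $T_{j_0}\le2\ell^6T_1$. Divide the following iterations into epochs $[j,m]$, where $m$ is the first index with $T_m\ge(1+1/\ell)T_j$. For an epoch with $m\le K$ we have $T_m\le(1+2/\ell)T_j$. With $\Lambda:=T_m-T_j$, inequality (7) gives
$$\sum_{k=j+1}^m\eta_k\ge\Delta_m\Lambda-2\sqrt{T_m}\ge(1-3/\ell)\Delta_m\Lambda.$$
Since $m-j\le\Lambda$, (6) and the Cauchy–Schwarz inequality yield
$$\Delta_j-\Delta_m\ge a\Delta_m^2,\qquad a:=(1-3/\ell)^2\frac{\Lambda}{2T_m}\le\frac1\ell.$$
Therefore
$$\frac1{\Delta_m}-\frac1{\Delta_j}\ge\frac a{1+a\Delta_m}\ge\frac{1-O(1/\ell)}2\,\log\frac{T_m}{T_j}.$$
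Summing over the epochs gives $2/\Delta_K\ge\ell-6\log\ell-O(1)$, with absolute constants. This proves the first assertion.

For any $L>L_*$, Corollary 1 and upper semicontinuity give $\|g_k\|\le L$ on a tail of the run. On that tail $\ell\ge\log K-O(1)$, which proves (9). □

## 5 Objectives with a polyhedral term

On a quadratic function, an exact line search achieves half of the upper bound $\eta_k/T_{k-1}$ in (6). Inserted into (7), this factor one half leads to the rate $T_k^{-1/2}$. A kink can spoil the factor in a single step. We show that finitely many flat kinks cannot spoil it on average.

Throughout this section,
$$f=q+p,\qquad q\in\mathcal C^3(\mathbb R^n)\ \ \mu\text{-strongly convex},\qquad p\text{ a maximum of finitely many affine functions}.\tag{10}$$
Normalize $x_*=0$ and $f(0)=0$. By Corollary 1 we may discard finitely many iterations and move a constant into $q$, so that the iterates lie in an open ball on which $p(x)=\max_i\langle a_i,x\rangle$. Then $g_k=\nabla q(x_k)+p_k$, where $p_k$ is a convex combination of the $a_i$ active at $x_k$, and $\langle p_k,x_k\rangle=p(x_k)$. Up to and including Lemma 5, constants depend on $f$ only.

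**Windows and their defect** Fix $\delta\in(0,1]$. A *window* is an interval $J=[j,m]$ of positive indices on which $\delta^{-2}\le T_k\le2\delta^{-2}$. Put $\sigma_k:=\eta_k/(\delta^2T_{k-1})$. For $j<k\le m$, (4) and (6) give
$$0\le\sigma_k\le1/\mu,\qquad x_k=x_{k-1}-\delta^2\sigma_kS_{k-1},\qquad0\le\Delta_{k-1}-\Delta_k\le\delta^2\sigma_k.\tag{11}$$
We regard $\theta_k:=\sum_{i=j+1}^k\sigma_i$ as time and call $\Theta:=\theta_m$ the *duration* of $J$. The *defect*
$$\operatorname{def}(J):=\Theta/2-\delta^{-2}(\Delta_j-\Delta_m)$$
is additive under concatenation and is at most $\Theta/2$.

Let $V=V(J)$ be the span of all differences $a_i-a_l$ of pieces that are active somewhere in $J$, not necessarily at the same iterate. The splitting into $V$ and $V^\perp$ is modelled on the $\mathcal{VU}$-decomposition [13]. Each function $\langle a_i-a_l,\cdot\rangle$ is nonnegative at one iterate of $J$ and nonpositive at one. Its values on $J$ are therefore bounded by a multiple of the diameter of $\{P_Vx_k:k\in J\}$. As there are only finitely many sets of pieces,
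$$\max_{k\in J}\|P_Vx_k\|\le C\delta^2\Theta\max_{k\in J}\|P_VS_k\|\le C\delta\Theta.\tag{12}$$

Let $E_0$ be sufficiently large in terms of $f$. Fix an integer $E$ and a number $Z$ with
$$E_0\le E\le Z,\qquad\delta Z^8\le1.\tag{13}$$
A window is *regular* if $\Theta\le Z$ and $\|P_{V^\perp}g_k\|\ge1/E$ for all $k\in J$. Subwindows of regular windows are regular.

**A local frame** For a regular window define
$$e:=\frac{P_{V^\perp}g_j}{\|P_{V^\perp}g_j\|^2},\qquad W:=V\oplus\mathbb Re,\qquad\bar g_k:=\nabla q(x_j)+p_k,\qquad\hat g_k:=P_Wg_k,$$
$$v_k:=-P_WS_k,\qquad z_k:=\delta^{-2}\big(P_Wx_k-\langle g_j,x_j\rangle e\big).$$
Then $c\le\|e\|\le E$ and
$$z_k=z_{k-1}+\sigma_kv_{k-1},\qquad v_k=v_{k-1}-\lambda_k\hat g_k.$$
Since $\bar g_k\in g_j+V\subset W$, we have $\langle\bar g_k,e\rangle=1$. It follows that
$$\|\xi\|\le C\|e\|\big(\|P_V\xi\|+|\langle\bar g_k,\xi\rangle|\big)\qquad\text{for }\xi\in W.\tag{14}$$
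Both $\|g_k-\hat g_k\|$ and $\|\hat g_k-\bar g_k\|$ are at most $\|g_k-\bar g_k\|\le C\delta\Theta$. With $Q_k:=q(x_k)-q(x_j)-\langle\nabla q(x_j),x_k-x_j\rangle\ge0$, the identity $\langle p_k,x_k\rangle=p(x_k)$ and (11) give
$$\langle\bar g_k,z_k\rangle=\delta^{-2}(\Delta_k-\Delta_j-Q_k)\in[-\Theta-C\Theta^2,\,0].\tag{15}$$

Let $v^*:=\max_{k\in J}\|v_k\|$ and $\Lambda:=T_m-T_j$. By (13), $\langle\hat g_k,e\rangle\ge1/2$, so $\Lambda/2\le\langle v_j-v_m,e\rangle$. Moreover, $\langle\hat g_k,v_{k-1}\rangle=\langle g_k-\hat g_k,S_{k-1}\rangle=O(\Theta)$, so $\|v_k\|^2-\|v_{k-1}\|^2=O(\lambda_k(\Theta+1))$. Together these estimates give
$$\Lambda\le4Ev^*,\qquad v^*-\|v_k\|\le CE(\Theta+1)\quad\text{for }k\in J.\tag{16}$$

The first lemma says that the iterates can return to the same configuration of kinks only at moderate speed.

**Lemma 3** (Returns are slow)**.** *There are constants $C_1,C_2$ with the following property. Let a regular window $J$ begin and end with subwindows of duration at most $\ell$, where $\ell\ge1$, whose spaces both equal $V(J)$. If $\Theta\ge C_1E\ell$, then $v^*\le C_2E\Theta$.*

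*Proof.* Suppose that $v^*>C_2E\Theta$. For large $C_2$, (16) gives $\|v_k\|\ge v^*/2$ throughout $J$. Applying (12) to the two subwindows gives $\|P_Vz_k\|\le C\ell v^*$ for $k\in\{j,m\}$. By (14) and (15), for these two indices,
$$\|z_k\|\le CE(\ell v^*+\Theta^2)\le\Theta v^*/32$$
if $C_1$ and $C_2$ are large. In particular, $\|z_k\|\le2\Theta v^*$ on all of $J$. Now (15) and (16) yield
$$\frac{\Theta(v^*)^2}{16}\ge\langle z_m,v_m\rangle-\langle z_j,v_j\rangle=\sum_{k=j+1}^m\big(\sigma_k\|v_{k-1}\|^2-\lambda_k\langle\hat g_k,z_k\rangle\big)\ge\Theta(v^*)^2\Big(\frac14-C\delta E\Theta\Big).$$
This contradicts (13). □

At moderate speed there is an energy that grows at a constant rate, no matter which kinks are met.

**Lemma 4** (Energy balance)**.** *Let $J=[j,m]$ be regular and $1\le Y\le Z$. If $\|P_VS_k\|\le Y$ and $\|P_Vx_k\|\le\delta^2Y^2$ for $k\in\{j,m\}$, then $\operatorname{def}(J)\le CY^2$.*

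*Proof.* Since $\langle\bar g_j,v_j\rangle=-1$, (14) gives $\|v_j\|\le CEY$. By (16), $v^*\le CZ^2$ and $\Lambda\le CZ^3$. Therefore
$$S_k=S_j+O(Z^3),\qquad x_k-x_j=-\delta^2\theta_kS_j+O(\delta^2Z^4).$$
Put $H:=\delta^2\langle\nabla^2q(x_j)S_j,S_j\rangle\in[\mu,C]$. Taylor expansion of $q$ at $x_j$ gives
$$\langle\bar g_k,v_{k-1}\rangle=\langle\nabla q(x_k)-\nabla q(x_j),S_{k-1}\rangle=-H\theta_k+O(\delta Z^4),\qquad\delta^{-2}Q_k=\tfrac12H\theta_k^2+O(\delta Z^5).$$
We pass to the accelerated frame
$$\tilde v_k^-:=v_{k-1}+H\theta_ke,\qquad\tilde v_k:=v_k+H\theta_ke,\qquad\tilde z_k:=z_k+\tfrac12H\theta_k^2e.$$
Here $\|\tilde v_k^-\|\le CZ^2$ and, by (15),
$$\langle\bar g_k,\tilde v_k^-\rangle=O(\delta Z^4),\qquad\langle\bar g_k,\tilde z_k\rangle=\delta^{-2}(\Delta_k-\Delta_j)+O(\delta Z^5).\tag{17}$$

Consider the energy
$$\mathcal E(v,z):=\|v\|^2+\langle v,e\rangle-2H\langle z,e\rangle.$$
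The line search acts as
$$\tilde v_k^-=\tilde v_{k-1}+H\sigma_ke,\qquad\tilde z_k=\tilde z_{k-1}+\sigma_k\tilde v_{k-1}+\tfrac12H\sigma_k^2e,$$
and increases $\mathcal E$ by exactly $H\sigma_k\|e\|^2$. The direction update $\tilde v_k=\tilde v_k^--\lambda_k\hat g_k$ changes $\mathcal E$ by
$$\lambda_k\big(-2\langle\hat g_k,\tilde v_k^-\rangle+\lambda_k\|\hat g_k\|^2-\langle\hat g_k,e\rangle\big)=O(\lambda_k\delta Z^4).$$
Here we used (17), the relation $\langle\hat g_k,e\rangle=1+O(\delta Z^2)$, and $\lambda_k\|\hat g_k\|^2=1+O(\delta^2Z^4)$, which holds because $\lambda_k\le E^2$. Since $\Lambda\delta Z^4=O(1)$, we obtain
$$\mathcal E(\tilde v_m,\tilde z_m)-\mathcal E(\tilde v_j,\tilde z_j)=H\Theta\|e\|^2+O(1).\tag{18}$$

At both ends $k\in\{j,m\}$ we have $\langle\bar g_k,\tilde v_k\rangle=O(1)$, so (14) gives $\|\tilde v_k\|\le C\|e\|Y$. Moreover, $e/\|e\|^2=\bar g_k-P_V\bar g_k$ and $\|P_V\tilde z_k\|\le Y^2$. With (17) this yields
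$$\mathcal E(\tilde v_k,\tilde z_k)/\|e\|^2=2H\delta^{-2}(\Delta_j-\Delta_k)+O(Y^2).$$
Substitution into (18) proves the assertion. □

The two lemmas combine by induction on the dimension of $V$. From now on,
$$\beta_d:=14\cdot2^d-13,\qquad\beta:=\beta_n+1,\qquad Z:=E^\beta.$$

**Lemma 5** (Averaged descent)**.** *Under (13), every regular window satisfies $\operatorname{def}(J)\le(3n+1)Z/E$.*

*Proof.* We show that regular windows with $\dim V(J)\le d$ satisfy
$$\operatorname{def}(J)\le3d\,\Theta/E+E^{\beta_d}.\tag{19}$$
The case $d=n$ gives the assertion. For $d=0$, apply Lemma 4 with $Y=1$.

Let $d\ge1$ and put $M:=E^{\beta_{d-1}}$, $\ell:=EM$ and $Y:=E^5\ell\le Z$. Divide $J$ into the groups
$$J_\nu:=\{k\in J:\nu\ell\le\theta_k<(\nu+1)\ell\},\qquad0\le\nu\le\Theta/\ell.$$
They are nonempty by (11), and consecutive groups are connected by single steps. Call a group *full* if $V(J_\nu)=V:=V(J)$. Call a full group *slow* if its first index $k$ satisfies $\|P_VS_k\|\le Y$ and $\|P_Vx_k\|\le\delta^2Y^2$.

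Suppose that $J_\nu$ and $J_{\nu'}$ are full and $E^2\le\nu'-\nu\le E^3$. The window from the beginning of $J_\nu$ to the end of $J_{\nu'}$ has duration between $(E^2-1)\ell$ and $(E^3+1)\ell$. Lemma 3 gives $\|P_VS_k\|\le CE^4\ell\le Y$ on it, and (12) then shows that $J_\nu$ is slow. Consequently, among at most $E^3$ consecutive groups none of which is slow, at most $E^2$ are full.

If there are slow groups, remove the window between the first indices of the first and the last slow group. Its space is contained in $V$, so its defect is at most $CY^2$ by Lemma 4. What remains consists of at most one slow group, at most two series of groups that are not slow, and connecting steps. It contains at most $\Theta/(\ell E)+3E^2$ full groups, each of defect at most $\ell/2$. The induction hypothesis applies to the groups that are not full. Each connecting step has defect at most $1/(2\mu)\le M$. Altogether,
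$$\operatorname{def}(J)\le\frac{3(d-1)\Theta}E+2M\Big(\frac\Theta\ell+1\Big)+\frac\Theta{2E}+2E^2\ell+CY^2\le\frac{3d\,\Theta}E+E^{13}M^2.$$
Since $\beta_d=2\beta_{d-1}+13$, this is (19). □

**Rates** It remains to show that almost all of the time is spent in regular windows.

**Theorem 3** (Polynomial rates)**.** *There are $\gamma,b>0$, depending only on $n$, such that every run for an objective of the form (10) satisfies*
$$\Delta_k=O(k^{-\gamma}).$$
*It satisfies*
$$\Delta_k=O\big(\log^bk/\sqrt k\big)\tag{20}$$
*in each of the following cases:*

*(i) the minimizer is sharp;*

*(ii) $q(x)=\frac12\|x-x_d\|^2$ and $0\in\operatorname{ri}\partial f(x_*)$.*

*For fixed $p$, the condition $0\in\operatorname{ri}\partial f(x_*)$ in (ii) holds for almost every $x_d$. The implied constants depend on $f$ and on the run.*

*Proof.* Starting at a large index, divide the run into epochs $[j,m]$, where
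$$\delta:=T_j^{-1/2},\qquad\varepsilon:=1/\log^2T_j,$$
and $m$ is the first index with $T_m\ge(1+\varepsilon)T_j$. With $\kappa:=1/(9\beta)$, choose
$$E:=\lceil\delta^{-\kappa}\rceil,\quad\Omega:=\delta^{\kappa-1}\quad\text{in general},\qquad\qquad E:=\lceil1/\varepsilon\rceil,\quad\Omega:=EZ\quad\text{in cases (i), (ii)}.$$
For large $j$, both choices satisfy (13), $E\ge1/\varepsilon$ and $\Omega\ge EZ$. We claim that $\Gamma_k:=\Delta_k\sqrt{T_k}$ obeys
$$\Gamma_m\le\max\{2\Omega,\ (1+C\varepsilon^2)\Gamma_j\}.\tag{21}$$

This suffices. Indeed, only $O(i^2)$ epochs start with $\log T_j\in[i,i+1)$, so the numbers $\varepsilon^2$ are summable. As $\Omega$ is nondecreasing in $T_j$, we get $\Delta_j\le C\delta\Omega$ at the start of every epoch. For $j\le k<m$ we have $\Delta_k\le\Delta_j$ and $T_j\ge T_k/2\ge ck$. The rates follow with $\gamma=\kappa/2$ and $b=2\beta+2$.

*Reduction of (21).* If $\lambda_m\ge\varepsilon^2T_j$, then $T_m\le3\lambda_m/\varepsilon^2$, and (2) gives $\Gamma_m\le C\delta/\varepsilon^2\le2\Omega$. So assume $T_m\le(1+\varepsilon+\varepsilon^2)T_j$. The epoch is then a window. With $\Delta:=\Delta_m$ we may further assume
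$$\Delta\ge\delta\Omega,\qquad\Delta_j\le(1+\varepsilon)\Delta,$$
since otherwise (21) is immediate. By (2), $\|x_k\|\le C\sqrt\Delta$ on the epoch. Hence (7) shows that its duration satisfies
$$\Theta\ge\frac{\varepsilon\Delta\delta^{-2}-C\sqrt\Delta/\delta}{1+\varepsilon}\ge(1-2\varepsilon)\,\varepsilon\Delta\delta^{-2}\ge Z.\tag{22}$$

Divide the epoch into groups as in Lemma 5, now with $Z$ in place of $\ell$. There are at most $2\Theta/Z$ of them. Let $\Theta_{\rm irr}$ be the total duration of those that are not regular. Lemma 5 bounds the defect of the epoch by $C\varepsilon\Theta+\Theta_{\rm irr}/2$. If
$$\Theta_{\rm irr}\le C\varepsilon\Theta,\tag{23}$$
then (22) gives $\Delta_j\ge(1+\varepsilon/2-C\varepsilon^2)\Delta_m$. Since $\sqrt{T_m/T_j}\le1+\varepsilon/2+\varepsilon^2/2$, this implies (21). It remains to prove (23).

*The general case and case (i).* On a group with space $V$, convexity and (12) give
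$$\langle P_{V^\perp}g_k,x_k\rangle\ge\Delta_k-C\delta Z\ge\Delta_k/2,$$
so that $\|P_{V^\perp}g_k\|\ge\Delta_k/(2\|x_k\|)$. In general this is at least $c\sqrt\Delta\ge c\delta^{\kappa/2}$, and in case (i) it is at least $c$. Both bounds exceed the respective $1/E$ for large $j$. Hence $\Theta_{\rm irr}=0$.

*Case (ii).* Move the linear part of $q$ into $p$, so that $f(x)=\frac12\|x\|^2+p(x)$. This does not change the spaces $V(J)$. Let $V_0$ be the span of the $a_i$ and write $x=x'+x''$ with $x'\in V_0$ and $x''\in V_0^\perp$. The condition $0\in\operatorname{ri}\operatorname{conv}\{a_i\}$ gives
$$c\|x'\|\le p(x)\le C\|x'\|.$$
On a group with space $V\subset V_0$, (12) yields $\langle P_{V^\perp}p_k,x_k'\rangle\ge c\|x_k'\|-C\delta Z$. If all $\|x_k'\|$ in the group exceed a large multiple of $\delta Z$, then $\|P_{V^\perp}g_k\|\ge c/2-\|x_k\|\ge1/E$, and the group is regular. The iterates of a group differ by $O(\delta Z)$. So every step of an irregular group lies in the *core*
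$$\{x:\|x'\|\le\rho\},\qquad\rho:=C\delta Z\le C\varepsilon\Delta.$$

As $x_k$ minimizes $f$ on its line, $f\ge\Delta$ along every step of the epoch. Thus, for a suitable constant $C_3$,
$$\|x''\|>r:=(1-C_3\varepsilon)\sqrt{2\Delta}$$
along every step in the core. On the other hand, $\|x_k''\|^2\le2(1+\varepsilon)\Delta$ for all iterates of the epoch.

Let $\Pi_t$ be the projection onto the closed ball of radius $t$ about the origin. We apply (5) to the monotone map
$$\Phi(x):=\Pi_\rho(x')+x''-\Pi_r(x'').$$
We have $\|x_k''-\Pi_r(x_k'')\|\le C\varepsilon\sqrt\Delta$ and $g_k''=x_k''$. Hence $\langle g_k,\Phi(x_k)\rangle\le C\varepsilon\Delta$, and the right side of (5) is at most
$$C\varepsilon^2\Delta\delta^{-2}+C\varepsilon\sqrt\Delta/\delta\le C\varepsilon\Theta.$$

By monotonicity and $\eta_k\ge0$, every term on the left side of (5), taken with its minus sign, is nonnegative. To estimate the terms in the core, observe that
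$$M_0:=\|x''\|^2\|S''\|^2-\langle x'',S''\rangle^2$$
is constant along the run. A line search adds a multiple of $S''$ to $x''$, and a direction update adds a multiple of $x''$ to $S''$. Along a step in the core, the derivative of $\Phi$ is the identity on $V_0$, and on $V_0^\perp$ it dominates the projection onto $\mathbb Rx''$. Therefore
$$\langle S,D\Phi(x)S\rangle\ge\|S'\|^2+\|S''\|^2-M_0/r^2\ge\delta^{-2}/2$$
for large $j$, because $r^2\ge\Delta\ge\delta$. Each step in the core thus contributes at least $\sigma_k/2$ to the left side of (5). This proves (23).

*Almost every $x_d$.* This is an instance of generic nondegeneracy [7], with a short direct proof. The space is a finite union of relatively open polyhedra $F$ on which the active pieces of the original function $p$ are constant. Then $\partial p$ equals a fixed polytope $P_F$ on $F$, and $P_F-P_F$ is orthogonal to $F-F$. If $0\notin\operatorname{ri}\partial f(x_*)$, then $x_d\in F+(P_F\setminus\operatorname{ri}P_F)$ for some $F$. These finitely many sets have dimension less than $n$. □

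The denoising objective $\frac12\|x-x_d\|^2+\rho\|Dx\|_1$ of [2, Section 5] has the form (10). With the Gaussian noise used there, case (ii) applies with probability one.

## 6 Spirals and sharpness of the results

We first prescribe a trajectory and then fit an objective to it. This is the usual approach to counterexamples for descent methods [19, 16, 3, 14], and spiralling iterates already appear in [19]. The fitting by a maximum is standard convex interpolation, see [18]. Here the difficulty is to keep different turns of the spiral apart, which we do by winding it around a torus with irrational slope.

**The trajectory** Identify $\mathbb R^4$ with $\mathbb C^2$, put $\omega_1:=\sqrt{2/3}$ and $\omega_2:=\sqrt2\,\omega_1$, and define
$$X(s):=\frac1{\sqrt2}\Big(\frac{e^{i\omega_1s}}{\omega_1},\frac{e^{i\omega_2s}}{\omega_2}\Big),\qquad U:=X',\qquad G:=-X''.$$
Then $U(s)$ and $G(s)$ are orthonormal. For $x=(x^{(1)},x^{(2)})$ let
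$$\|x\|_\omega^2:=\omega_1^2|x^{(1)}|^2+\omega_2^2|x^{(2)}|^2,\qquad F(x):=\|x\|_\omega+\tfrac32\|x\|_\omega^2.$$
The function $F$ is $2$-strongly convex, $\|X(s)\|_\omega=1$, and $\nabla F(rX(s))=(1+3r)G(s)$ for $r>0$.

A *profile* is a $\mathcal C^3$ function $r\colon[s_*,\infty)\to(0,2]$, with $s_*\ge3$, such that
$$-r'(s)\ge\frac1{s\log^2s},\qquad r^{(i)}(s)=o(r(s)/s)\quad\text{for }i=1,2,3.\tag{24}$$
In particular, $r(s)\ge1/\log s$. Put
$$\chi:=1+3r,\qquad R(s):=\int_{s_*}^s\frac{d\tau}{2\chi(\tau)},\qquad h:=\frac1{\chi R}.$$
Then $h\sim2/s$, $h'=O(s^{-2})$ and $R'/R=h/2$. For a large $s_0$ define
$$h_k:=h(s_k),\qquad s_{k+1}:=s_k+h_k,\qquad x_k:=r(s_k)X(s_k).$$
Since $s_{k+1}^2-s_k^2\to4$, we have $s_k\sim2\sqrt k$. The estimates in the next lemma are uniform in the indices, and $o(1)$ refers to $s_0\to\infty$.

**Lemma 6.** *For large $s_0$ there are $d_0\ne0$ and $g_k=\nabla F(x_k)+O(h_k)$, $k\ge1$, such that the directions generated by the update in (3) satisfy $d_{k-1}\parallel x_k-x_{k-1}$ and $\langle g_k,d_{k-1}\rangle=0$. Moreover,*
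$$\|x_k-x_{k-1}\|=r(s_k)h_k(1+O(h_k)),\tag{25}$$
*and $B_{jk}:=F(x_j)-F(x_k)-\langle g_k,x_j-x_k\rangle$ satisfies*
$$B_{k-1,k}=\int_{s_{k-1}}^{s_k}\chi|r'|\,ds,\qquad B_{jk}\ge\min\Big\{\frac34,\frac1{9r(s_0)}\Big\}\|x_j-x_k\|^2\quad\text{for }j\ne k-1.\tag{26}$$

*Proof.* The first three derivatives of the curve $rX$ are $r(U+O(h))$, $r(-G+O(h))$ and $O(r)$, and $h_{k-1}=h_k+O(h_k^3)$. Let $u_k$ be the unit vector in the direction of $x_{k+1}-x_k$. Taylor expansion at $s_k$ gives (25) and
$$u_k-u_{k-1}=-h_kG(s_k)+O(h_k^2).\tag{27}$$
We can therefore write $u_k=\cos\alpha_k\,u_{k-1}-\sin\alpha_k\,n_k$ with a unit vector $n_k\perp u_{k-1}$, where $\alpha_k=h_k+O(h_k^2)$ and $n_k=G(s_k)+O(h_k)$.

Define $R_k>0$, up to a common factor, by $R_{k-1}=R_k\cos\alpha_k$. Both $\log R_k$ and $\log R(s_k)$ have increments $h_k^2/2+O(h_k^3)$, and $\sum_{i\ge k}h_i^3=O(h_k)$. So the factor can be chosen such that $R_k=R(s_k)(1+O(h_k))$. Put
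$$d_k:=u_k/R_k,\qquad g_k:=n_k/(R_k\sin\alpha_k).$$
Then $S_k=-R_ku_k$ satisfies $S_k-S_{k-1}=g_k/\|g_k\|^2$ and $g_k\perp S_{k-1}$, which is the update in (3). Furthermore, $g_k=\chi(s_k)G(s_k)+O(h_k)$, as claimed. The formula for $B_{k-1,k}$ follows from orthogonality.

*Near pairs.* Let $|s_j-s_k|\le1/2$ and $l:=j-k\notin\{-1,0\}$. Between the two points, $r$ and $h$ vary by factors $1+o(1)$. For the indices $i$ in between, (27) gives
$$\langle n_k,u_{i-1}-u_i\rangle\ge h_k\big(\cos(\omega_2/2)-o(1)\big)\ge h_k/2.$$
Summing twice, starting from $\langle n_k,u_{k-1}\rangle=0$, we obtain for either sign of $l$
$$-\langle g_k,x_j-x_k\rangle\ge(1-o(1))\,r(s_k)h_k^2\,\frac{l(l+1)}4\ge(1-o(1))\,\frac{r(s_k)h_k^2l^2}8.$$
By (24), $|F(x_j)-F(x_k)|=o(r(s_k)h_k^2|l|)$. By (25), $\|x_j-x_k\|\le(1+o(1))r(s_k)h_k|l|$. Hence $B_{jk}\ge\|x_j-x_k\|^2/(9r(s_k))$.

*Far pairs.* Let $s:=s_k$ and $\tau:=|s_j-s|>1/2$. We claim that
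$$\|x_j-x_k\|\ge\frac c{\sqrt s\,\log^2s}.\tag{28}$$
For $\tau\ge\sqrt s$ this follows from (24) and $\|x_j-x_k\|\ge c|r(s_j)-r(s)|$.

For $\tau<\sqrt s$, let $m_1,m_2$ be the integers nearest to $\omega_1\tau/2\pi$ and $\omega_2\tau/2\pi$. If $m_1\ne0$, then $|\sqrt2\,m_1-m_2|\ge1/(\sqrt2\,m_1+m_2)\ge c/\tau$. If $m_1=0$, then $\omega_1\tau\in[\omega_1/2,\pi]$. In both cases one of $\omega_1\tau,\omega_2\tau$ has distance at least $c/\tau$ from $2\pi\mathbb Z$. Thus $\|x_j-x_k\|\ge c\,r(s)/\tau$, and (28) follows.

By (28), $h_k=o(\|x_j-x_k\|)$. The strong convexity of $F$ now gives
$$B_{jk}\ge\|x_j-x_k\|^2-Ch_k\|x_j-x_k\|\ge\tfrac34\|x_j-x_k\|^2.\qquad\square$$

**The objectives** Two choices of the profile give the two examples.

**Theorem 4** (Sharpness)**.**

*(a) There is a $1$-strongly convex function on $\mathbb R^4$ with a sharp minimizer and $L_*=1$, and a pair $(x_0,d_0)$, for which the only run satisfies $\Delta_k\log k\to2$.*

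*(b) For every gauge $\psi$ that violates (8) there is a $\psi$-convex function on $\mathbb R^4$, and a pair $(x_0,d_0)$, for which the only run has no stationary cluster point. Its steps have length $O(1/\sqrt k)$.*

*Proof.* Let $\Psi\in\mathcal C^1(\mathbb R^4)$ be strictly convex with $\Psi\ge0=\Psi(0)$, and suppose that
$$\inf_{k\ne j}\big(B_{jk}-\Psi(x_j-x_k)\big)>0\qquad\text{for every }j\ge1.\tag{29}$$
Define
$$f_0(x):=\sup_{k\ge1}\big\{F(x_k)+\langle g_k,x-x_k\rangle+\Psi(x-x_k)\big\}.$$
This is a maximum over the compact closure of the triples $(F(x_k),g_k,x_k)$. By the rule for maxima, $f_0$ satisfies (1) with any gauge with which $\Psi$ does.

The pieces are uniformly Lipschitz on bounded sets. So (29) implies that $f_0$ coincides with its $j$th piece near $x_j$. Hence $f_0(x_j)=F(x_j)$ and $\partial f_0(x_j)=\{g_j\}$. By strict convexity, $x_j$ is the only point of its search line that has a subgradient orthogonal to the line. The sequence of Lemma 6 is therefore the only run from $(x_0,d_0)$. When checking (29) we use that each $x_j$ is isolated, because $r$ is strictly decreasing.

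(a) Take $r(s)=1/\log s$ and $\Psi(x)=\|x\|^2/2$. Then $|r'|=r^2/s$, and integration by parts gives $R(s)=s/(2\chi(s))+O(s/\log^2s)$. By (25) and (26), with all functions evaluated at $s=s_k$,
$$\frac{B_{k-1,k}}{\|x_k-x_{k-1}\|^2}=\frac{\chi^2R}s\,(1+O(h))=\frac12+\frac3{2\log s}+O\Big(\frac1{\log^2s}\Big)>\frac12.$$
For large $s_0$, all other pairs satisfy $B_{jk}\ge\frac34\|x_j-x_k\|^2$. Thus (29) holds. Put
$$f(x):=\max\big\{f_0(x),\ \tfrac12\|x\|+\tfrac12\|x\|^2\big\}.$$
The second term is less than $F$ away from the origin, so it does not affect the run. The function $f$ is $1$-strongly convex, and $f(0)=\lim F(x_k)=0$. So $0$ is a sharp minimizer.

Letting $j\to\infty$ in (26) shows that the $k$th piece has value at most $-\|x_k\|^2/4$ at the origin. The active pieces of $f_0$ at $0$ are therefore the limiting ones, whose gradients there have norm $\lim\chi(s_k)=1$. Hence $L_*=1$. Finally,
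$$\Delta_k=F(x_k)\sim1/\log s_k\sim2/\log k.$$

(b) The function $a_0(s):=w(20/s)/s$ is nonincreasing, integrable at infinity and $o(1/s)$. Let $\varphi$ be a smooth probability density supported in $(0,1)$, and put
$$a(s):=\frac1{s\log^2s}+\int_0^1\varphi(\tau)\,a_0(s-\tau)\,d\tau,\qquad r(s):=1+\int_s^\infty a(\tau)\,d\tau.$$
Then $a\ge a_0$, and $a,a',a''$ are $o(1/s)$. So $r$ is a profile for large $s_*$. By (25), $t_k:=\|x_k-x_{k-1}\|\le5/s_k$, and hence
$$B_{k-1,k}\ge h_{k-1}\,w(20/s_k)/s_k\ge c\,\psi(4t_k).$$
Since $w$ is bounded, (26) gives a constant $c_2>0$ with $B_{jk}\ge c_2\,\psi(4\|x_j-x_k\|)$ for all pairs. Thus (29) holds for $c_2$ times the function of Lemma 1. The function $f:=f_0/c_2$ is $\psi$-convex and has the same iterates from $(x_0,d_0/c_2)$.

If a cluster point were stationary, the run would converge to it, as in Corollary 1. But $x_k=r(s_k)X(s_k)$ does not converge, because $r(s_k)\to1$, $s_k\to\infty$ and $h_k\to0$. □

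By scaling, part (a) shows that (9) is attained for all $\mu,L_*>0$. Part (b) and Corollary 1 show that, for $n=4$, the method converges on all $\psi$-convex functions if and only if (8) holds. The run in (b) has $N_\rho(m)=O(\sqrt m)$ for every $\rho$, so condition (a) of Theorem 1 cannot be relaxed to this bound.

## 7 Summary and outlook

The convergence assumption of [2, Theorem 1] is unnecessary for strongly convex objectives, and the exact asymptotic worst case error on this class is $2L_*^2/(\mu\log k)$. For the sum of a strongly convex $\mathcal C^3$ function and a convex polyhedral function the rate is polynomial. For such sums, an energy balance across the kinks recovers the rate $1/\sqrt k$, up to logarithms, at sharp minimizers and for nondegenerate denoising problems.

Several restrictions remain. All results concern exact line searches in exact arithmetic. Theorem 3 is asymptotic, and our values of $b$ and $1/\gamma$ grow exponentially with $n$. We do not know whether (20) extends to all objectives of the form (10), or whether the logarithms can be removed. Finally, the examples use the freedom in [2] to choose $d_0$ arbitrarily. We have not shown that the same lower bounds hold when $d_0$ is a negative subgradient at $x_0$.
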